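\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Qb}{\mathsf{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\begin{frontmatter}

\title{Sharp Limits of Simultaneous Tracking and Parameter Estimation for Analytic Robot Models under Lipschitz External Torques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a robot can track a reference with prescribed accuracy and also learn its parameters exactly, under an external torque that is only known to be bounded and Lipschitz. The robot is a fully actuated Euler--Lagrange system with a real-analytic regressor and exactly measured state. The reference is bounded together with its derivatives, and accuracy is prescribed by regular envelopes for the position and torque errors. No excitation or independence is assumed. We prove that the problem is solvable, with probability one, if and only if an explicit Gramian diverges. The inverse of this Gramian gives the minimax order of the estimation error for the static parameters, that is, those that multiply functions of position only. The Gramian also decides whether the external torque can be reconstructed. Necessity holds for all causal controllers with a well-posed closed loop. Sufficiency uses random probing with growing gain and bandwidth. In particular, if there is a static parameter, then exponential tracking with bounded velocity and torque cannot be guaranteed together with parameter convergence, however rich the reference is. For serial revolute arms with such a parameter, at any set point, the fastest power law compatible with learning is either $t^{-2}$ or $t^{-2/5}$.
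\end{abstract}

\end{frontmatter}

\section{Introduction}

A robot that works in contact with its surroundings has two tasks. It must follow a trajectory precisely, and it must keep an accurate model of its own dynamics, from which contact forces can be inferred. Composite adaptation \cite{SL} serves both purposes. In its first form it needed persistence of excitation (PE). Memory-based schemes later replaced PE by excitation on a finite interval, and they make the tracking and parametric errors decay exponentially \cite{PY,CR}. An external torque $\tau_d$ destroys this exactness, because the regression behind these schemes becomes
\[
\tau=\varphi^\top(q,\dot q,\ddot q)\,\theta-\tau_d .
\]
Robust feedback can still drive the tracking error to zero, exponentially \cite{PI} or inside a shrinking funnel \cite{LT}, but this does not identify $\theta$.

Glushchenko and Lastochkin \cite{GL} addressed both limits together by means of their instrumental variable estimator \cite{GL0}. They assume that the torque is uncorrelated with an instrument built from the reference, and that a determinant generated in the closed loop is not square integrable. Their later estimators \cite{GL2} need independence for only a part of the regressor, and reach an arbitrarily small neighbourhood of $\theta$. Two questions are left open:
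\begin{enumerate}
\item[{\it i})] Can both errors be driven to zero with no independence and no excitation assumption?
\item[{\it ii})] How much tracking accuracy does learning cost? In particular, can the exponential rate of the unperturbed theory be kept?
\end{enumerate}

A pendulum shows the difficulty:
\[
\theta_1\ddot q+\theta_2\sin q=\tau+\tau_d .
\]
Suppose that a deterministic controller produces the motion $q(t)$ when $\tau_d=0$. It produces the same motion when $\theta_2$ is replaced by $\theta_2+\delta$ and $\tau_d(t)=\delta\sin q(t)$. So the controller has to make movements that the torque cannot anticipate, and each of them is a tracking error. A rough count suggests their value. With spare torque $\sigma$, a displacement of size $\rho$ takes the time $h=\sqrt{\rho/\sigma}$. It changes the gravity torque by about $\rho$, while a Lipschitz disturbance drifts by about $h$. With $1/h$ trials per second, information arrives at the rate
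\[
h^{-1}(\rho/h)^2=\rho^{1/2}\sigma^{3/2}.
\]
This is velocity times torque, the mechanical power of the probing motion.

We turn this count into a necessary and sufficient condition. The setting is a fully actuated robot with an analytic regressor, exact state measurements, a smooth bounded reference, a bounded Lipschitz torque, and envelopes $\rho,\sigma$ that satisfy \eqref{env} below. The results are as follows.
\begin{enumerate}
\item[{\it a})] Tracking within the envelopes and almost sure parameter convergence can be achieved together if and only if the Gramian \eqref{gram} diverges. This Gramian is computed in advance from the regressor, the reference and the envelopes. It also gives the optimal estimation rate of every combination of static parameters, and an exact criterion for reconstructing $\tau_d$ (Theorems 1 and 2).
\item[{\it b})] If $\int_0^\infty\rho^{1/2}\sigma^{3/2}dt<\infty$, then no controller that respects the envelopes can guarantee convergence of any static parameter, even on a PE reference (Corollary 1).
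\item[{\it c})] For serial revolute arms with a static parameter, position error $t^{-a}$ and torque error $t^{-b}$, $0\le b<a$, allow parametric error $t^{-c}$ and no better. Here $a+3b+4c=2$ at regular set points and $5a+3b+4c=2$ at all others (Corollary 2).
\end{enumerate}

Several ingredients are known. Randomized paired comparison goes back to Fisher \cite{Fi}. Granichin and Fomin \cite{GF,Gr} used random test signals to remove nearly arbitrary noise from discrete-time linear models. Diminishing excitation is classical in stochastic adaptive control \cite{CG}; see \cite{OG} for a recent noise-free version. Analytic regressors are known to be excited by small random inputs \cite{MG}. Lower bounds that link control cost to identification appear in \cite{Ra,SF,Ga}. They concern discrete-time models, in which a given noise law limits the information in each sample. Here the state is observed exactly and continuously, and the controller may probe on arbitrarily short time scales. The main new step is to construct one random Lipschitz torque that hides the static parameters from all such controllers, with no logarithmic loss. We know of no earlier necessary and sufficient condition for this problem.

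Section 2 states the problem. Section 3 constructs the controller and proves that it cannot be improved. Section 4 evaluates the condition for revolute arms, and Section 5 concludes.

\textbf{Notation.} $\|\cdot\|$ is the Euclidean norm (Frobenius for matrices), and $[q]:=(q,\dot q,\ddot q)$. Symmetric matrices are ordered as quadratic forms. We write $x\lesssim y$ if $x\le\mathrm{const}\cdot y$, and $x\asymp y$ if also $y\lesssim x$. The constants do not depend on time, on indices, on random outcomes, or on the test vectors $\delta$ and $p$.

\section{Problem Statement}

The robot is described for $t\ge0$ by
\begin{equation}\label{robot}
M(q)\ddot q+C(q,\dot q)\dot q+F(\dot q)+G(q)=\tau+\tau_d,\qquad q\in\R^n,
\end{equation}
where $\tau$ is the control torque and $q,\dot q$ are measured. The unknown vector $\theta$ lies in an open set $\Theta\subset\R^{n_\theta}$, on which Properties 1--3 hold.

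\textbf{Property 1.} For a known real-analytic map $\Phi:\R^{4n}\to\R^{n_\theta\times n}$ and all $v,a\in\R^n$,
\[
M(q)a+C(q,\dot q)v+F(\dot q)+G(q)=\Phi^\top(q,\dot q,v,a)\theta .
\]

\textbf{Property 2.} $M=M^\top$ and $\underline mI\le M(q)\le\overline mI$ for some unknown $\underline m,\overline m>0$.

\textbf{Property 3.} The matrix $\dot M-2C$ is skew-symmetric.

\textbf{Property 4.} The torque $\tau_d$ belongs to the class $\cD$ of functions of time with $\|\tau_d\|_\cD:=\sup_t\|\tau_d(t)\|+\mathrm{Lip}(\tau_d)<\infty$. No bound on this norm is known.

\textbf{Property 5.} The reference $q_d$ is known in advance and smooth. It and each of its derivatives are bounded.

Put $\varphi([q]):=\Phi(q,\dot q,\dot q,\ddot q)$. The vectors $\vartheta$ for which $\varphi^\top\vartheta$ depends on $q$ alone form a subspace. After a linear change of parameters we may therefore write $\theta=(\theta_a,\theta_g)\in\R^{n_a}\times\R^{n_g}$ and
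\begin{equation}\label{lre}
\tau+\tau_d=\varphi^\top([q])\theta=\varphi_a^\top([q])\theta_a+\varphi_g^\top(q)\theta_g,
\end{equation}
where $\varphi_a^\top\delta_a$ depends on $(\dot q,\ddot q)$ for every $\delta_a\ne0$. We call $\theta_g$ the \emph{static parameters}. Typically they are gravity coefficients. For $\delta\in\R^{n_g}$ let $G_\delta(q):=\varphi_g^\top(q)\delta$.

A \emph{controller} is any measurable rule that computes $\tau(t)$ and estimates $\hat\theta(t)$, $\hat\tau_d(t)$ from the state on $[0,t]$ and a random seed $\omega$. We require only well-posedness: for all data, the closed loop has exactly one Carath\'eodory solution on each interval $[0,T]$, and this solution is measurable in $(\omega,\tau_d)$.

Accuracy is prescribed by two $C^1$ envelopes $\rho,\sigma:[0,\infty)\to(0,1]$ such that
\begin{equation}\label{env}
\dot\rho/\rho\ \text{and}\ \dot\sigma/\sigma\ \text{are bounded},\qquad \rho(t)\to0,\qquad \sigma\ge\rho^\gamma\ \text{for some }\gamma\in(0,1).
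\end{equation}
Put $h:=\sqrt{\rho/\sigma}$, so that $\rho\le h\le\rho^{(1-\gamma)/2}$. Let $e:=q_d-q$ and $\tilde\theta:=\theta-\hat\theta$. The tracking goal is that, for some finite $K$ and almost all $t\ge0$,
\begin{equation}\label{track}
\|e\|\le K\rho,\qquad\|\dot e\|\le K\rho/h,\qquad\|\ddot e\|\le K\rho/h^2=K\sigma .
\end{equation}
The constant $K$ may depend on the run. The estimation goal is
\begin{equation}\label{learn}
\lim_{t\to\infty}\tilde\theta(t)=0 .
\end{equation}
A controller \emph{achieves} a goal if the goal holds with probability one for every $\theta\in\Theta$, every $\tau_d\in\cD$ and every initial state.

\textbf{Remark 1.} Let $\tau^*:=\varphi^\top([q_d])\theta-\tau_d$ be the torque of perfect tracking. Then \eqref{track} is equivalent to: $\dot e$ is bounded, $e=O(\rho)$ and $\tau-\tau^*=O(\sigma)$. Indeed, for bounded $e,\dot e$ we have $\tau-\tau^*=-M\ddot e+O(\|e\|+\|\dot e\|)$, which gives one direction. In the other direction it gives $\|\ddot e\|\lesssim\sigma+\|\dot e\|$. Gronwall's inequality on $[t,t+h]$ then yields $h\|\dot e(t)\|\lesssim\rho+h^2(\sigma+\|\dot e(t)\|)$, and \eqref{track} follows because $h\to0$. In particular, the choice $\sigma\equiv1$ asks only for $e=O(\rho)$ with bounded velocity and torque.

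\section{Main Result}

All results are expressed through the symmetric $n_g\times n_g$ matrix $\cG(t)$ defined by
\begin{equation}\label{gram}
\delta^\top\cG(t)\delta:=\int_0^t\frac1{h^3(s)}\int_{\|z\|\le1}\big\|G_\delta\big(q_d(s)+\rho(s)z\big)-G_\delta\big(q_d(s)\big)\big\|^2dz\,ds
\end{equation}
and the subspace $\cK:=\{\delta:\ \sup_t\delta^\top\cG(t)\delta<\infty\}$.

Section 3.1 gives a control law that follows a modified reference up to its second derivative. Section 3.2 chooses this reference at random and builds an estimator whose error is governed by $\cG$. Section 3.3 shows that no controller obtains more information.

\subsection{Control Law Design}

Let $q_r$ be a smooth curve with $[q_r]$ bounded. Take a continuous nondecreasing function $\bar\alpha\ge\max\{1,\|q_r^{(3)}\|\}$, and define the gain $\alpha$ by
\[
\frac1{\alpha(t)}:=\int_t^\infty\frac{(s-t)\exp(-s)}{\bar\alpha(s)}\,ds .
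\]
The first derivative of $1/\alpha$ lies in $[-\exp(-t),0]$ and the second lies in $[0,1]$. Hence
\begin{equation}\label{gain}
\alpha\ge\bar\alpha,\qquad0\le\dot\alpha\le\exp(-t)\alpha^2,\qquad|\ddot\alpha|\le3\alpha^3 .
\end{equation}
Put $e_r:=q_r-q$, $v:=\dot q_r+\alpha e_r$, $r:=v-\dot q$ and $Y:=\Phi(q,\dot q,v,\dot v)$. None of these signals involves $\ddot q$. We use nonlinear damping \cite{KKK} with a growing gain:
\begin{equation}\label{law}
\tau=\mu r,\qquad\mu:=\alpha^2(1+\|Y\|^2).
\end{equation}

\textbf{Proposition 1.} \emph{Under Properties 1--4, the solution of \eqref{robot}, \eqref{law} exists for all $t\ge0$ and $\|[q]-[q_r]\|\lesssim1/\alpha$. For a given $\alpha$, the constant is uniform when $\theta$ and the initial state range over compact sets and $\|\tau_d\|_\cD$, $\sup_t\|[q_r]\|$ are bounded.}

\emph{Proof.} We use one comparison rule three times. If $z\ge0$ and $\dot z\le-c_1\alpha^az+c_2\alpha^{a-b}$ with $a\ge1$ and $b,c_1>0$, then $z\lesssim\alpha^{-b}$. Indeed, by \eqref{gain}, $y=\alpha^bz$ satisfies $\dot y\le\alpha^a[(b\exp(-t)-c_1)y+c_2]$, so it is bounded.

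Property 1 gives
\[
M\dot r=f-\tau,\qquad f:=Y^\top\theta-Cr-\tau_d .
\]
Let $V=\frac12r^\top Mr$ and $D^2=\|\theta\|^2+\sup_t\|\tau_d\|^2$. By Properties 2 and 3,
\[
\dot V\le D\sqrt{1+\|Y\|^2}\,\|r\|-\mu\|r\|^2\le-\frac{\alpha^2}{\overline m}V+\frac{D^2}{2\alpha^2}.
\]
Hence $\|r\|\lesssim\alpha^{-2}$. From $\dot e_r=-\alpha e_r+r$ we get $\|e_r\|\lesssim\alpha^{-3}$ and $\|\dot e_r\|\lesssim\alpha^{-2}$. In particular, the solution is global.

It follows that $v$ and $\dot v=\ddot q_r+\dot\alpha e_r+\alpha\dot e_r$ are bounded. So, in turn, are $Y$, $\tau$, $\ddot q$, $\dot r$ and $\ddot e_r$. Then
\[
\ddot v=q_r^{(3)}+\ddot\alpha e_r+2\dot\alpha\dot e_r+\alpha\ddot e_r=O(\alpha),
\]
and therefore $\dot Y$, $\dot\mu/\mu$ and $\dot f$ are $O(\alpha)$ almost everywhere. The signal $x:=M\dot r=f-\tau$ obeys
\[
\dot x=-\mu M^{-1}x+\dot f-(\dot\mu/\mu)\tau .
\]
Thus $\frac d{dt}\|x\|\le-\alpha^2\|x\|/\overline m+O(\alpha)$ and $\|x\|\lesssim1/\alpha$. Finally, $\ddot e_r=\dot r-\dot\alpha e_r-\alpha\dot e_r=O(1/\alpha)$.

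The constants depend only on the listed quantities and on $\underline m,\overline m$. These two are locally uniform in $\theta$, since $M$ is linear in $\theta$ and $\Theta$ is open. \hfill$\square$

\subsection{Probing and Estimation Scheme}

Divide each interval $[j,j+1]$, $j=0,1,\dots$, into $\lceil1/h(j)\rceil$ equal \emph{blocks}. Denote their length by $h_j$ and put $\rho_j:=\rho(j)$. By \eqref{env}, on $[j,j+1]$ we have $h\asymp h_j$ and $\Lambda^{-1}\le\rho/\rho_j\le\Lambda$ for some constant $\Lambda\ge1$. For a block $B=[t_B,t_B+h_j]$ and a vector $\delta$, define
\begin{align*}
H_B(s,z)&:=G_\delta\big(q_d(t_B+h_js)+\rho_jz\big)-G_\delta\big(q_d(t_B+h_js)\big),\\
\iota_B&:=\delta^\top\big(\cG(t_B+h_j)-\cG(t_B)\big)\delta .
\end{align*}
Let $D_R:=[0,1]\times\{\|z\|\le R\}$. The estimator will use finitely many values of $H_B$, while the lower bound will involve its $C^2$ norm. The next lemma shows that the two are comparable.

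\textbf{Lemma 1.} \emph{There is an integer $m\ge2$ with the following property. Let $R\ge\Lambda$, and let $|\cdot|_*$ be a continuous seminorm on $C^2(D_R;\R^n)$ that is a norm on polynomial maps of degree at most $m$. Then there is $j_0$ such that}
\[
|H_B|_*^2\asymp h_j^2\,\iota_B
\]
\emph{for all $\delta$ and all blocks $B\subset[j,j+1]$ with $j\ge j_0$.}

\emph{Proof.} Let $\mathcal N$ be the subspace of those $\delta$ for which $G_\delta$ is constant. Adding an element of $\mathcal N$ to $\delta$ changes neither side. So we may assume $\delta\perp\mathcal N$ and $\|\delta\|=1$.

Then $G_\delta$ is analytic and nonconstant, so at each point some derivative of positive order is nonzero. Let $q$ range over the closure of the range of $q_d$. By compactness in $(q,\delta)$, there is $k_0$ such that the sum of the norms of the derivatives of orders $1,\dots,k_0$ is bounded away from zero. Taylor's formula and the equivalence of norms on polynomials give, for all small $\varrho>0$,
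\begin{equation}\label{floor}
\int_{\|z\|\le1}\|G_\delta(q+\varrho z)-G_\delta(q)\|^2dz\gtrsim\varrho^{2k_0}.
\end{equation}
Hence $\|H_B\|_{L_2(D_{1/\Lambda})}\gtrsim\rho_j^{k_0}$ for large $j$.

Choose $m\ge2$ with $(m+1)(1-\gamma)/2>k_0$. By Property 5 and $\rho_j\lesssim h_j$, all derivatives of $H_B$ of order $m+1$ are $O(h_j^{m+1})=o(\rho_j^{k_0})$ on $D_R$. Let $P_B$ be the Taylor polynomial of $H_B$ of degree $m$ at the origin, and fix any norm on such polynomials. Then $\|H_B-P_B\|_{C^2(D_R)}=o(\rho_j^{k_0})$, and so $\|P_B\|\gtrsim\rho_j^{k_0}$. Consequently $|H_B|_*\asymp\|P_B\|$ for large $j$, for each seminorm of the stated kind.

This applies in particular to the $L_2$ norms on $D_{1/\Lambda}$ and on $D_\Lambda$. A change of variables in \eqref{gram} places $h_j^2\iota_B$ between constant multiples of their squares. \hfill$\square$

The probing signal is built from \emph{cells}. These are disjoint time intervals, numbered $k=1,2,\dots$ in chronological order. Cell $k$ consists of two slots of length $\ell_k$, with midpoints $t_k'$ and $t_k''=t_k'+\ell_k$. It carries a vector $A_k=(a_0,a_1,a_2)\in\R^{3n}$ and the pulse
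\[
\pi_k(s):=\chi(s/\ell_k)\big(a_0+a_1s+\tfrac12a_2s^2\big).
\]
Here $\chi$ is a fixed smooth function, supported in $(-\frac12,\frac12)$ and equal to one near zero. Thus $[\pi_k](0)=A_k$ and
\begin{equation}\label{pulse}
\|\pi_k^{(i)}\|\lesssim\ell_k^{-i}\big(\|a_0\|+\ell_k\|a_1\|+\ell_k^2\|a_2\|\big),\qquad i=0,1,2.
\end{equation}
Let $\xi_k=\pm1$ be independent fair coins. The pulse is centred at $t_k'$ if $\xi_k=1$, and at $t_k''$ otherwise. The reference $q_r$ is the sum of all pulses and of a smooth nonrandom base curve $q_b$. Define
\begin{equation}\label{reg}
X_k:=\frac1{2\ell_k}\sum_{t\in\{t_k',t_k''\}}\Big(\varphi\big([q_b](t)+A_k\big)-\varphi\big([q_b](t)\big)\Big),\qquad
\Psi_j:=I+\sum_{k\in\mathcal I_j}X_kX_k^\top,
\end{equation}
where $\mathcal I_j$ is the set of cells in $[0,j]$. These matrices do not depend on the coins.

\textbf{Proposition 2.} \emph{The curve $q_b$ and the cells can be chosen so that each cell lies in a block, each block contains finitely many cells, and:}
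\begin{enumerate}
\item[{\it i})] \emph{$A_k$, $[q_b]$ and $q_b^{(3)}$ are bounded, and $\|(q_r-q_d)^{(i)}\|\lesssim\rho h^{-i}$ for $i=0,1,2$;}
\item[{\it ii})] $\Psi_j\gtrsim\mathrm{diag}\{2^jI_{n_a},\ I_{n_g}+\cG(j)\}$.
\end{enumerate}

\emph{Proof.} Split $X_k$ into $X_{k,a}$ and $X_{k,g}$ as in \eqref{lre}.

\emph{Static cells.} Choose finitely many points $(s_i,z_i)$, with distinct $s_i\in(0,\frac12)$ and $\|z_i\|\le1$, such that no nonzero polynomial of degree at most $m$ vanishes at all of them. They can be picked one at a time, each lowering the dimension of the space of polynomials that vanish so far. Fix $\lambda>0$ so small that the intervals $[s_i-\lambda,s_i+\lambda]$ are disjoint subsets of $(0,\frac12)$ and
\[
|H|_*^2:=\sum_i\big\|H(s_i-\tfrac\lambda2,z_i)+H(s_i+\tfrac\lambda2,z_i)\big\|^2
\]
still defines a norm on these polynomials.

In every block $B\subset[j,j+1]$ place the cells $t_B+h_j[s_i-\lambda,s_i+\lambda]$, with $A_k=(\rho_jz_i,0,0)$. Set $q_b=q_d$ on the first half of $B$. For $j\ge j_0$, Lemma 1 gives
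\begin{equation}\label{stat}
\sum_{\text{static cells in }B}\|X_{k,g}^\top\delta\|^2=\frac{|H_B|_*^2}{4\lambda^2h_j^2}\asymp\iota_B .
\end{equation}

\emph{Dynamic cells.} Let $J$ be the open second half of the first block of $[j,j+1]$, and fix distinct times $t_1,\dots,t_{n_a}\in J$. Let $\partial_1,\dots,\partial_{2n}$ be the partial derivatives with respect to $(\dot q,\ddot q)$. For $\delta_a\ne0$, the analytic functions $\partial_l\varphi_a^\top\delta_a$ cannot all vanish on an open set. Lowering the dimension of the kernel one step at a time, we find points $x_i$, as close to $[q_d](t_i)$ as we wish, with
\[
\Omega_j:=\sum_{i=1}^{n_a}\sum_{l=1}^{2n}\partial_l\varphi_a(x_i)\,\partial_l\varphi_a^\top(x_i)>0 .
\]
Take them so close that $[q_b](t_i)=x_i$ can be arranged by a smooth correction $q_b-q_d$ supported in $J$, of $C^3$ norm at most $\rho_j$. Elsewhere in $[j,j+1]$ put $q_b=q_d$.

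Just after each $t_i$, and for each $l$, place $N$ cells with slot length $\ell$. Let their $A_k$ be $\rho_j\ell$ times the $l$-th unit vector of the $(\dot q,\ddot q)$ variables. For these cells $X_{k,g}=0$. As $\ell\to0$ and the cells shrink to the times $t_i$, we have $\sum X_{k,a}X_{k,a}^\top\to N\rho_j^2\Omega_j$. Choose first $N$ large and then $\ell$ small, so that on $[j,j+1]$
\begin{equation}\label{dyn}
\sum_{\text{dynamic}}X_{k,a}X_{k,a}^\top\ge\Big(2^{j+1}+\sum_{\text{static}}\|X_{k,a}\|^2\Big)I .
\end{equation}

Statement {\it i}) follows from \eqref{pulse}. For $\vartheta=(\delta_a,\delta)$, apply
\[
\|X_k^\top\vartheta\|^2\ge\tfrac12\|X_{k,g}^\top\delta\|^2-\|X_{k,a}\|^2\|\delta_a\|^2
\]
to the static cells, and sum using \eqref{stat} and \eqref{dyn}. The identity matrix in $\Psi_j$ covers the bounded term $\cG(j_0)$. This proves {\it ii}). \hfill$\square$

We apply \eqref{law} with a nonrandom $\bar\alpha$ such that
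\begin{equation}\label{abar}
\bar\alpha\ge1/\rho,\qquad\bar\alpha\ge\|q_r^{(3)}\|\ \text{for all coin values},\qquad\bar\alpha\ge k/\ell_k\ \text{on cell }k .
\end{equation}
This is possible because the right-hand sides are locally bounded. The coins serve as the instrumental variable. For $t\in[j,j+1)$ the estimates are
\begin{equation}\label{est}
\begin{gathered}
y_k:=\xi_k\,\frac{\tau(t_k')-\tau(t_k'')}{\ell_k},\qquad\hat\theta(t):=\Psi_j^{-1}\sum_{k\in\mathcal I_j}X_ky_k,\\
\hat\tau_d(t):=\varphi^\top\big([q_r](t)\big)\hat\theta(t)-\tau(t).
\end{gathered}
\end{equation}

\textbf{Theorem 1.} \emph{Let Properties 1--5 and \eqref{env} hold. The controller \eqref{law}, \eqref{est} ensures \eqref{track} for all coin values, with a nonrandom $K$. Moreover, for all $j$ and all $p\in\R^{n_g}$,}
\begin{equation}\label{rate}
\Ex\sup_{t\ge j}\|\tilde\theta_a(t)\|^2\lesssim2^{-j},\qquad\Ex\sup_{t\ge j}|p^\top\tilde\theta_g(t)|^2\lesssim p^\top\big(I+\cG(j)\big)^{-1}p .
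\end{equation}
\emph{The constants are uniform over compact sets of parameters and initial states, and over bounded subsets of $\cD$.}

\emph{Proof.} Propositions 1 and 2 and the bound $1/\alpha\le\rho$ give \eqref{track}. For cell $k$ put
\[
f_0(t):=\varphi^\top\big([q_b](t)\big)\theta-\tau_d(t),\qquad f_1(t):=\varphi^\top\big([q_b](t)+A_k\big)\theta-\tau_d(t).
\]
These functions are Lipschitz, uniformly in $k$. By \eqref{lre} and Proposition 1, up to an error $O(1/\alpha)$, the torque $\tau$ equals $f_1$ at the midpoint of the occupied slot and $f_0$ at the midpoint of the empty one. Up to this error, $\ell_ky_k$ is $f_1(t_k')-f_0(t_k'')$ if $\xi_k=1$, and $f_1(t_k'')-f_0(t_k')$ if $\xi_k=-1$. Taking the half-sum and the half-difference gives
\begin{equation}\label{model}
y_k=X_k^\top\theta+\xi_kw_k+\varepsilon_k,\qquad w_k:=\frac{(f_0+f_1)(t_k')-(f_0+f_1)(t_k'')}{2\ell_k}.
\end{equation}
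Here $\|w_k\|\le\bar w$ for a constant $\bar w>0$, and $\|\varepsilon_k\|\lesssim1/k$ by \eqref{abar}. The vectors $w_k$ are nonrandom. Below we use only that $w_k$ is determined by $\xi_1,\dots,\xi_{k-1}$.

Now let $p\in\R^{n_\theta}$, and put $v_j:=p^\top\Psi_j^{-1}p$. This sequence is nonincreasing. By \eqref{model},
\begin{equation}\label{split}
-p^\top\tilde\theta(j)=p^\top\Psi_j^{-1}\Big(\sum_{k\in\mathcal I_j}X_k\varepsilon_k-\theta\Big)+p^\top\Psi_j^{-1}\sum_{k\in\mathcal I_j}X_k\xi_kw_k .
\end{equation}
By the Cauchy--Schwarz inequality, the square of the first term is at most $v_j(\|\theta\|^2+\sum_k\|\varepsilon_k\|^2)\lesssim v_j$.

For the second term we reduce to Gaussian noise, where the argument is classical \cite{AT} (see also \cite{LRW}). Let $\zeta_0\in\R^{n_\theta}$ and $\zeta_1,\zeta_2,\ldots\in\R^n$ be independent standard Gaussian vectors, and put
\[
S_j:=p^\top\Psi_j^{-1}\Big(\zeta_0+\sum_{k\in\mathcal I_j}X_k\zeta_k\Big).
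\]
Then $\Ex S_iS_j=\min\{v_i,v_j\}$. So $(S_j)$ has the law of a Brownian motion read at the times $v_j$, and Doob's inequality gives $\Ex\sup_{i\ge j}S_i^2\le4v_j$.

Realize the coins on the same space, recursively. Write $w_k=\|w_k\|u_k$ with $\|u_k\|=1$, and set $\xi_k:=\eta_k\,\mathrm{sign}(u_k^\top\zeta_k)$. Here $\eta_k=\pm1$ is drawn with fresh randomness and has conditional mean $\|w_k\|/\bar w$. Given everything drawn before step $k$, the coin $\xi_k$ is fair. Hence the coins have the correct joint law, and the coins after step $k$ are independent of everything drawn up to step $k$. It follows that
\[
\Ex(\zeta_0\mid\xi_1,\xi_2,\dots)=0,\qquad\Ex(\zeta_k\mid\xi_1,\xi_2,\dots)=\sqrt{2/\pi}\;\xi_kw_k/\bar w .
\]
The second term of \eqref{split} therefore equals $\sqrt{\pi/2}\,\bar w\,\Ex(S_j\mid\xi_1,\xi_2,\dots)$. Jensen's inequality now yields $\Ex\sup_{t\ge j}|p^\top\tilde\theta(t)|^2\lesssim v_j$. Proposition 2 {\it ii}) turns this into \eqref{rate}. \hfill$\square$

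\textbf{Remark 2.} The bounds \eqref{track} and \eqref{rate} also hold when the environment reacts to the robot with an unknown delay $\Delta>0$. Suppose that $\tau_d(t)$ is a measurable function of $t$ and of the motion up to time $t-\Delta$, and that $\|\tau_d\|_\cD$ is bounded uniformly over all motions. If $2\ell_k\le\Delta$, then $w_k$ is determined by the earlier coins. Only finitely many cells are longer, and their noise can be moved into $\varepsilon_k$. The proof is unchanged, with constants that depend on $\Delta$. With no delay, the torque $G_\delta(q)$ is indistinguishable from a change of $\theta_g$.

\subsection{Solvability Analysis}

By \eqref{lre}, the data $(\theta,\tau_d)$ and $(\theta+(0,\delta),\ \tau_d+G_\delta(q))$ produce the same motion. The second torque is not a fixed function of time, because $q$ depends on the seed. We therefore look for a random torque whose law hardly changes when $G_\delta(q)-G_\delta(q_d)$ is added to it. Its derivative should be rough on all short scales, yet bounded. A diffusion that is repelled from the ends of an interval has both features.

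\textbf{Proposition 3.} \emph{Fix $\theta\in\Theta$ and $L>0$. There is a random torque $d$ with $\|d\|_\cD\le L/2$, whose law depends only on $n$, $L$ and $h$, with the following property. For any $K>0$ and $\eta\in(0,1)$ there is $\epsilon>0$ such that, whenever $T\in\{0,1,\dots,\infty\}$ and}
\begin{equation}\label{small}
\delta^\top\big(I+\cG(T)\big)\delta\le\epsilon^2,
\end{equation}
\emph{we have $\theta':=\theta+(0,\delta)\in\Theta$, $\|d+G_\delta(q_d)\|_\cD\le L$, and, for every controller and every event $A$,}
\begin{equation}\label{indist}
\Pb(A\cap E_K)\le\Pb'(A)+\eta .
\end{equation}
\emph{Here $\Pb$ and $\Pb'$ are the laws of the record $(\omega,q|_{[0,T]})$ under the data $(\theta,d)$ and $(\theta',d+G_\delta(q_d))$. In both cases $d$ is independent of $\omega$ and $e(0)=\dot e(0)=0$. The event $E_K$ is that \eqref{track} holds on $[0,T]$ with the constant $K$. For $T=\infty$, the left side of \eqref{small} is understood as a limit.}

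\emph{Proof.} We use standard facts on one-dimensional diffusions and Girsanov's theorem \cite{KS}.

\textbf{1. The torque.} On $(-\frac\pi2,\frac\pi2)$ consider the diffusion $dV=-3\tan V\,ds+dW$, with $V_0$ drawn from the density proportional to $\cos^6$. The function $f=\cos^{-5}$ satisfies
\[
\tfrac12f''-3\tan(\cdot)f'=\tfrac52f,\qquad\Ex f(V_0)<\infty .
\]
So $\exp(-5s/2)f(V_s)$ is a nonnegative local martingale up to the exit time. The maximal inequality gives, for all $s_1,x>0$,
\[
\Pb\Big(\sup_{s\le s_1}f(V_s)>x\Big)\le\exp(5s_1/2)\,\Ex f(V_0)/x .
\]
Hence $V$ never reaches the boundary, and $\Ex\sup_{s\le1}\cos^{-4}V_s<\infty$. The process is stationary, because $\cos^6$ is its speed density.

Let $\kappa(t):=1/h_j$ on $[j,j+1)$. Run $n$ independent copies of $V$ with the clock $\int_0^t\kappa$. This gives a process $Z$ with
\begin{equation}\label{sde}
dZ_i=-3\kappa\tan Z_i\,dt+\sqrt\kappa\,dW_i,\qquad i=1,\dots,n .
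\end{equation}
Each block has length one on this clock. Therefore
\begin{equation}\label{xi}
\Xi_B:=\max_i\sup_{t\in B}\cos^{-4}Z_i(t)\qquad\text{satisfies}\qquad\Xi_B\ge1,\quad\Ex\,\Xi_B\lesssim1 .
\end{equation}
Define $d=\mathcal A[Z]$ by $\dot d=-d+L_0Z$, $d(0)=0$, where $L_0:=L/(10\sqrt n)$. Then $\|d\|_\cD\le\frac{3\pi}2\sqrt nL_0\le L/2$. Since $\|\delta\|\le\epsilon$, the claims on $\theta'$ and on $d+G_\delta(q_d)$ hold for small $\epsilon$.

\textbf{2. The signal to be hidden.} Run the controller with the data $(\theta,d)$, and write $\Pb$ also for the underlying probability. Use the usual augmentation of the filtration generated by $\omega$, $Z(0)$ and $W$. By well-posedness, $q$ is adapted. Put
\[
u:=G_\delta(q)-G_\delta(q_d),\qquad\psi:=(\dot u+u)/L_0 .
\]
The process $\psi$ is adapted and locally absolutely continuous, and $u(0)=\psi(0)=0$. Hence
\begin{equation}\label{shift}
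\mathcal A[Z+\psi]+G_\delta(q_d)=d+G_\delta(q).
\end{equation}
On a block we have $u(t_B+h_js)=H_B(s,z(s))$, where $z(s)=-e(t_B+h_js)/\rho_j$. On $E_K$, the function $z$ and its first two derivatives are bounded by a constant $R\ge\Lambda$ that depends on $K$. The chain rule and Lemma 1 for the $C^2(D_R)$ norm give, for $j\ge j_0$,
\[
\|u\|+h_j\|\dot u\|+h_j^2\|\ddot u\|\lesssim h_j\sqrt{\iota_B}.
\]
On the finitely many earlier blocks, $u,\dot u,\ddot u$ are $O(\|\delta\|)$. So there are nonrandom numbers $\nu_B$ such that, on $E_K$ and almost everywhere in $B\subset[0,T]$,
\begin{equation}\label{nu}
\|\psi\|+\|\dot\psi\|/\kappa\le\nu_B,\qquad\sum_{B\subset[0,T]}\nu_B^2\lesssim\delta^\top\big(I+\cG(T)\big)\delta\le\epsilon^2 .
\end{equation}
The constant depends neither on the controller nor on $T$.

\textbf{3. The cost of hiding it.} Define
\[
\beta_i:=\kappa^{-1/2}\Big(\dot\psi_i+3\kappa\big(\tan(Z_i+\psi_i)-\tan Z_i\big)\Big).
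\]
Let $T_*$ be the minimum of $T$ and of the infimum of those $t$ at which $|\psi_i|\ge\frac12\cos Z_i$ for some $i$ or $\int_0^t\|\beta\|^2\ge\eta^2$. This is a stopping time, and $\int_0^{T_*}\|\beta\|^2\le\eta^2$ by monotone convergence.

Before $T_*$, the cosine is at least $\frac12\cos Z_i$ on the segment from $Z_i$ to $Z_i+\psi_i$. So this segment lies in $(-\frac\pi2,\frac\pi2)$, and
\[
|\tan(Z_i+\psi_i)-\tan Z_i|\le4|\psi_i|\cos^{-2}Z_i .
\]
On $E_K$, for times in $B$ up to $T_*$, the bound \eqref{nu} now gives
\[
\|\beta\|^2\lesssim\kappa\,\nu_B^2\,\Xi_B,\qquad|\psi_i|\le(\nu_B^2\Xi_B)^{1/2}\cos Z_i .
\]
Recall that $\int_B\kappa=1$. Hence there is $c_0>0$ such that $T_*=T$ on the event $E_K\cap\{\sum_B\nu_B^2\Xi_B\le c_0\eta^2\}$. By \eqref{xi}, \eqref{nu} and Markov's inequality, for small $\epsilon$,
\begin{equation}\label{stop}
\Pb\big(E_K\cap\{T_*<T\}\big)\le\eta/2 .
\end{equation}

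\textbf{4. Change of measure.} Novikov's condition holds, so
\[
\frac{d\Qb}{d\Pb}:=\exp\Big(-\int_0^{T_*}\beta^\top dW-\frac12\int_0^{T_*}\|\beta\|^2dt\Big)
\]
defines a probability equivalent to $\Pb$. The Kullback--Leibler divergence of $\Pb$ from $\Qb$ is at most $\eta^2/2$. By Pinsker's inequality \cite{Ts}, the two measures differ by at most $\eta/2$ on every event.

Under $\Qb$, the process $W':=W+\int_0^{\min\{t,T_*\}}\beta$ is a Brownian motion independent of $(\omega,Z(0))$, and the law of $(\omega,Z(0))$ is unchanged. Let $Z'$ solve \eqref{sde} with $W'$ in place of $W$ and with $Z'(0)=Z(0)$. Then $(\omega,Z')$ has under $\Qb$ the law that $(\omega,Z)$ has under $\Pb$. Thus the motion $q'$ generated by the data $(\theta',\mathcal A[Z']+G_\delta(q_d))$ has a record of law $\Pb'$ under $\Qb$.

By the definition of $\beta$, the process $Z+\psi$ solves the same equation as $Z'$ up to $T_*$. The drift is locally Lipschitz, so $Z'=Z+\psi$ there. On $\{T_*=T\}$, equations \eqref{lre} and \eqref{shift} show that $q$ solves the closed loop that defines $q'$. By uniqueness, $q'=q$ on $[0,T]$. Together with \eqref{stop} this gives
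\[
\Pb(A\cap E_K)\le\tfrac\eta2+\Pb\big(A\cap\{T_*=T\}\big)\le\eta+\Qb\big(A\cap\{T_*=T\}\big)\le\eta+\Pb'(A).
\]
\hfill$\square$

We can now answer both questions of the Introduction.

\textbf{Theorem 2.} \emph{Let Properties 1--5 and \eqref{env} hold.}
\begin{enumerate}
\item[\textbf{1.}] \emph{Some controller achieves \eqref{track} and \eqref{learn} if and only if $\cK=\{0\}$. For $n_g\ge1$ this means}
\begin{equation}\label{crit}
\lim_{t\to\infty}\lambda_{\min}\big(\cG(t)\big)=\infty .
\end{equation}
\emph{More precisely, some controller achieves \eqref{track} and $p^\top\tilde\theta_g\to0$ if and only if $p\perp\cK$.}
\item[\textbf{2.}] \emph{Some controller achieves \eqref{track} and $\hat\tau_d-\tau_d\to0$ if and only if $G_\delta(q_d(t))\to0$ for every $\delta\in\cK$.}
\item[\textbf{3.}] \emph{The second bound in \eqref{rate} is optimal up to a constant. Namely, fix $\theta\in\Theta$ and $K,L>0$. There is $c_*>0$ with the following property. Suppose that a controller, started with $e(0)=\dot e(0)=0$, almost surely ensures \eqref{track} with this $K$, for this $\theta$ and all $\|\tau_d\|_\cD\le L$. Then for all $j$ and $p$ there are a parameter vector in $\Theta$ within distance $L$ of $\theta$, and a torque with $\|\tau_d\|_\cD\le L$, for which}
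\[
\Pb\Big(|p^\top\tilde\theta_g(j)|^2\ge c_*\,p^\top\big(I+\cG(j)\big)^{-1}p\Big)\ge\tfrac13 .
\]
\end{enumerate}
\emph{The controller \eqref{law}, \eqref{est} achieves each goal in statements 1 and 2 whenever any controller does.}

\emph{Proof.} \textbf{1.} Let $p\perp\cK$ and put $\delta_j:=(I+\cG(j))^{-1}p$. Then
\[
\delta_j^\top\big(I+\cG(j)\big)\delta_j=p^\top\delta_j\le\|p\|^2 .
\]
So $(\delta_j)$ is bounded. Since $\cG$ is nondecreasing, every limit point $\delta$ satisfies $\delta^\top\cG(t)\delta\le\|p\|^2$ for all $t$, and hence lies in $\cK$. Thus $p^\top(I+\cG(j))^{-1}p\to0$. This also shows that $\cK=\{0\}$ implies \eqref{crit}; the converse is clear. The suprema in \eqref{rate} decrease with $j$, and their expectations tend to zero. Therefore $\tilde\theta_a\to0$ and $p^\top\tilde\theta_g\to0$ almost surely.

Conversely, suppose that $p^\top\delta\ne0$ for some $\delta\in\cK$, and that a controller achieves $p^\top\tilde\theta_g\to0$. Given $K$ and $\eta$, scale $\delta$ so that \eqref{small} holds with $T=\infty$. Let $A$ be the event $p^\top\hat\theta_g(j)\to p^\top\theta_g$. By Fubini's theorem, $\Pb(A)=1$ and $\Pb'(A)=0$. Then \eqref{indist} gives $\Pb(E_K)\le\eta$. As $K$ and $\eta$ are arbitrary, \eqref{track} fails almost surely under $\Pb$. So it fails almost surely for some fixed torque in $\cD$.

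\textbf{2.} By \eqref{lre} and Proposition 1, the estimate \eqref{est} satisfies
\[
\tau_d-\hat\tau_d=\varphi_a^\top([q_r])\tilde\theta_a+\varphi_g^\top(q_r)\tilde\theta_g+O(1/\alpha).
\]
Almost surely $\tilde\theta$ is bounded, $\tilde\theta_a\to0$, and the component of $\tilde\theta_g$ orthogonal to $\cK$ tends to zero. Under the stated condition, $\varphi_g^\top(q_r)$ restricted to $\cK$ tends to zero, because $q_r-q_d\to0$. This proves sufficiency.

For necessity, let $\delta\in\cK$ with $G_\delta(q_d)\not\to0$, and suppose that a controller achieves both goals. Let $A$ be the event that $\hat\tau_d+\tau-\varphi^\top([q])\theta$ tends to zero outside a null set of times. This event is determined by the record. The signal equals $\hat\tau_d-\tau_d$ when the parameter is $\theta$, and $\hat\tau_d-\tau_d+G_\delta(q)$ when it is $\theta'$. Since $e\to0$, we get $\Pb(A)=1$ and $\Pb'(A)=0$. As in statement 1, this contradicts \eqref{track}.

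\textbf{3.} We use Le Cam's two-point argument \cite{Ts}. Take $\epsilon\le L$ from Proposition 3 with $\eta=\frac14$. For $p\ne0$ put
\[
s^2:=p^\top\big(I+\cG(j)\big)^{-1}p,\qquad\delta:=\epsilon s^{-1}\big(I+\cG(j)\big)^{-1}p .
\]
Then \eqref{small} holds with $T=j$, and $p^\top\delta=\epsilon s$. Let $A$ be the event $|p^\top(\hat\theta_g(j)-\theta_g)|<\epsilon s/2$. Since $\Pb(E_K)=1$, inequality \eqref{indist} gives $\Pb(A^c)+\Pb'(A)\ge\frac34$. So, under one of the two laws, the error is at least $\epsilon s/2$ with probability at least $\frac38$. By Fubini's theorem, this probability is at least $\frac13$ for some fixed value of $d$. Take $c_*=\epsilon^2/4$. \hfill$\square$

\textbf{Corollary 1.} \emph{Let the assumptions of Theorem 2 hold, with $n_g\ge1$.}
\begin{enumerate}
\item[{\it i})] \emph{If $\int_0^\infty\rho^{1/2}\sigma^{3/2}dt<\infty$, then no controller achieves \eqref{track} and $p^\top\tilde\theta_g\to0$ for any $p\ne0$. In particular, no controller achieves \eqref{learn} together with bounded velocity, bounded torque and $e=O(t^{-a})$ for some fixed $a>2$.}
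\item[{\it ii})] \emph{If $G_\delta$ is nonconstant for every $\delta\ne0$, then for every reference there is $a>0$ such that \eqref{learn} and $e=O(t^{-a})$ are achieved with bounded velocity and torque.}
\end{enumerate}

\emph{Proof.} The inner integral in \eqref{gram} is $O(\rho^2\|\delta\|^2)$, and $\rho^2h^{-3}=\rho^{1/2}\sigma^{3/2}$. So in case {\it i}) we have $\cK=\R^{n_g}$. For the last claim of {\it i}), take $\sigma\equiv1$ and use Remark 1. For {\it ii}), take $\sigma\equiv1$ and $\rho=(1+t)^{-a}$ with $a=2/(4k_0-3)$. By \eqref{floor}, $\dot\cG\gtrsim\rho^{2k_0-3/2}I=(1+t)^{-1}I$ for large $t$. \hfill$\square$

\textbf{Remark 3.} The hypothesis of {\it ii}) cannot be dropped, since a constant $G_\delta$ is itself an admissible torque. Randomization cannot be dropped either when $n_g\ge1$. If a deterministic controller produces a motion $q$ with bounded $q,\dot q$ under the data $(\theta,0)$, then $t\mapsto G_\delta(q(t))$ is a fixed element of $\cD$. With this torque, the parameter $\theta+(0,\delta)$ gives the same estimates.

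\textbf{Remark 4.} Every torque in $\cD$ satisfies the rate condition of \cite{GL} with the linearly growing weight used there. So Corollary 1 {\it i}) applies to that class once its independence assumption is removed. The obstruction needs only two parameter values and arbitrarily small torques. On the other side, our controller is meant to locate the boundary of solvability. Its gain and probing frequency are unbounded and have not been optimized, and the gain grows much faster than the one in \cite{GL}. The estimate $\hat\theta$ is not fed back into the control law.

\section{Application to Revolute Manipulators}

We now evaluate the Gramian in closed form. Let \eqref{robot} describe a serial chain of revolute joints with fixed geometry, in a uniform gravity field $g\in\R^3$. Assume that $F(0)=0$ and that the parameterization is not redundant, that is, $\varphi^\top\vartheta\not\equiv0$ for $\vartheta\ne0$. It turns out that $k_0=2$ works for any number of joints.

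\textbf{Proposition 4.} \emph{For such a robot and any $\delta\ne0$, there is no configuration at which all first and second derivatives of $G_\delta$ vanish.}

\emph{Proof.} Fix a configuration $q^*$, and let $a_l$ be the unit joint axes at $q^*$. Let $R_l$ be the rotation about $a_l$ through the angle $q_l-q_l^*$. For any mass distribution, the potential energy has, up to a constant, the form
\[
U(q)=\sum_{l=1}^ng^\top R_1\cdots R_l\,c_l,\qquad c_l\in\R^3 .
\]
This form is preserved by linear combinations. Hence $G_\delta=\nabla U$ for a nonconstant $U$ of this form.

Let $j$ be the largest index such that $U$ depends on $q_j$, and set $q_l=q_l^*$ for $l>j$. Put $w:=a_j\times\sum_{l\ge j}c_l$ and $w':=a_j\times w$. Then
\[
\partial_jU=-\partial_j^3U=g^\top R_1\cdots R_jw,\qquad\partial_j^2U=g^\top R_1\cdots R_jw',
\]
where now $\partial_j=\partial/\partial q_j$. In particular $g\ne0$ and $w\ne0$, and $w,w'$ span the plane $a_j^\perp$.

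Suppose that all second and third derivatives of $U$ vanish at $q^*$. Then $g^\top w=g^\top w'=0$, so $a_j$ is parallel to $g$. For $i<j$ we have, at $q^*$,
\[
0=\partial_i\partial_jU=(g\times a_i)^\top w,\qquad0=\partial_i\partial_j^2U=(g\times a_i)^\top w' .
\]
The vector $g\times a_i$ lies in $a_j^\perp$, so it is zero. Thus $a_1,\dots,a_j$ are all parallel to $g$, and $\partial_jU\equiv g^\top w=0$. This contradicts the choice of $j$. \hfill$\square$

Define the symmetric matrix $S(q)$ by $\delta^\top S(q)\delta:=\|\partial G_\delta(q)/\partial q\|^2$. Call a configuration \emph{regular} if $S(q)>0$.

\textbf{Corollary 2.} \emph{For such a robot with $n_g\ge1$, under the assumptions of Theorem 2,}
\begin{equation}\label{arm}
I+\cG(t)\asymp I+\int_0^t\sigma^{3/2}\big(\rho^{1/2}S(q_d)+\rho^{5/2}I\big)ds .
\end{equation}
\emph{Let $\rho=(1+t)^{-a}$ and $\sigma=(1+t)^{-b}$ with $0\le b<a$.}
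\begin{enumerate}
\item[{\it i})] \emph{For every reference, the goals \eqref{track}, \eqref{learn} are achievable if $5a+3b\le2$, and they are not achievable if $a+3b>2$.}
\item[{\it ii})] \emph{Suppose that $\int_t^{t+T}S(q_d)ds\gtrsim I$ for some $T>0$ and all $t$, as at a regular set point. Then the goals are achievable exactly when $a+3b\le2$. The optimal order of the parametric error is $t^{-c}$, where $a+3b+4c=2$.}
\item[{\it iii})] \emph{At a set point that is not regular, the goals are achievable exactly when $5a+3b\le2$. The optimal order is $t^{-c}$, where $5a+3b+4c=2$.}
\end{enumerate}
\emph{Optimality is meant in the sense of \eqref{rate} and statement 3 of Theorem 2. When $c=0$, the order is $(\log t)^{-1/2}$.}

\emph{Proof.} Consider the second-order Taylor polynomial of $z\mapsto G_\delta(q+\rho z)-G_\delta(q)$. Its $L_2$ norm on the unit ball is comparable to
\[
\rho\|\partial G_\delta/\partial q\|+\rho^2\|\partial^2G_\delta/\partial q^2\| .
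\]
By Proposition 4 and compactness, this is comparable to $\rho\|\partial G_\delta/\partial q\|+\rho^2\|\delta\|$. The remainder is $O(\rho^3\|\delta\|)$ and is negligible for large $t$. Squaring, multiplying by $h^{-3}$ and integrating gives \eqref{arm}. The two weights in \eqref{arm} are $(1+t)^{-(a+3b)/2}$ and $(1+t)^{-(5a+3b)/2}$. The first governs all directions in case {\it ii}), and the second governs $\ker S$ in case {\it iii}). Theorems 1 and 2 give the claims. \hfill$\square$

As an illustration, take the two-link arm of \cite{GL}. Its parameters $\theta_1,\theta_2,\theta_3$ are determined by the inertia matrix, and $\theta_g=(\theta_4,\theta_5)$. With $g_0$ the gravitational acceleration,
\[
G_\delta(q)=g_0\begin{bmatrix}\delta_4\cos(q_1+q_2)+\delta_5\cos q_1\\ \delta_4\cos(q_1+q_2)\end{bmatrix},\qquad
S(q)=g_0^2\begin{bmatrix}4\mathrm s_{12}^2&\mathrm s_1\mathrm s_{12}\\ \mathrm s_1\mathrm s_{12}&\mathrm s_1^2\end{bmatrix},
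\]
where $\mathrm s_1=\sin q_1$ and $\mathrm s_{12}=\sin(q_1+q_2)$. Since $\det S=3g_0^4\mathrm s_1^2\mathrm s_{12}^2$, a configuration is regular exactly when neither link is horizontal. For bounded torque ($b=0$) and $e=O(t^{-a})$ we obtain the following.
\begin{enumerate}
\item[\textbf{E1)}] The reference used in \cite{GL} is $20\pi$-periodic and passes through the regular configuration $(0.2\pi,0.6\pi)$. So all five parameters can be learned under every torque in $\cD$ exactly when $a\le2$. For $a=1$, the optimal parametric error is of order $t^{-1/4}$.
\item[\textbf{E2)}] At the set point $(0,\pi/2)$ the first link is horizontal. All parameters and the external torque can be recovered exactly when $a\le2/5$. For $2/5<a\le2$, the parameter $\theta_4$ can still be learned, but neither $\theta_5$ nor $\tau_d$ can.
\item[\textbf{E3)}] At the upright set point $(\pi/2,0)$ every $G_\delta$ vanishes. The external torque can be reconstructed for every $a$, although $\theta_4$ and $\theta_5$ can be learned only for $a\le2$.
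\end{enumerate}

\section{Conclusion}

For analytic robot models with exactly measured state and bounded Lipschitz external torques, one Gramian decides whether prescribed tracking and exact parameter estimation are compatible. It takes the place of both the excitation and the independence assumption, and it gives the optimal estimation rate of the static parameters. The remaining parameters can be learned within any envelopes that satisfy \eqref{env}. Static parameters cannot: with bounded velocity and torque, they rule out a guarantee of exponential tracking, and for revolute arms the critical power laws at set points are $t^{-2}$ and $t^{-2/5}$. Measurement noise, bounded gains and discontinuous friction are not treated, and the exact boundary in those settings remains to be found.

\end{document}
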